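# How Many Knapsack Constraints Come for Free with a Matchoid?

Claude

*Autonomous unpublished manuscript*

## Abstract

Badanidiyuru, Karbasi, Kazemi and Vondrák showed that adding $\ell\le k$ knapsack constraints to a $k$-matchoid leaves the factor $k+1$ for monotone submodular maximization essentially unchanged. The degree of their running time depends on neither $k$ nor $\ell$. We ask how large $\ell$ can be under this requirement, and show that for matchoids of linear matroids the threshold is $\Theta(k\log k)$.

We give a randomized $(k+O(\ell/\log\ell))$-approximation that runs in time $g(k,\ell)\cdot|I|^{O(1)}$ on inputs of length $|I|$. Under Gap-ETH, this ratio is optimal up to a constant factor. We also show that $g$ cannot be a polynomial. In fully polynomial time, the ratio $O(k)$ is already impossible for $\ell=k\log\log\cdots\log k$, with any fixed number of logarithms.

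## 1 Introduction

Combining two families of constraints usually adds their approximation ratios. Sometimes, however, one family can be absorbed at no cost in the loss already caused by the other. In this paper, we determine how far this goes for matchoids and knapsacks.

A function $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is **submodular** if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. It is **monotone** if adding elements never decreases it. Given such a function, a $k$-matchoid $(\mathcal N,\mathcal I)$ and non-negative cost vectors $c_1,\dots,c_\ell$, we consider
$$\max\{f(S): S\in\mathcal I,\ c_i(S)\le1\ \ \forall i\in[\ell]\}.\tag{1}$$

Without knapsacks, the greedy algorithm has ratio $k+1$ [13]. Badanidiyuru et al. [3] used a barrier function to obtain $k+1+\epsilon$ whenever $\ell\le k$. For larger $\ell$, their ratio is $\ell+1+\epsilon$. They treat $k$ as a constant, which may affect the leading factor of the running time but not its degree. Is the condition $\ell\le k$ a feature of their barrier, or of the problem?

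**Contributions.** The answer depends on how the running time may grow with $k$ and $\ell$. Call a running time of the form $g(k,\ell)|I|^{O(1)}$ *fixed-parameter*.

* For linear matchoids, we obtain the ratio $k+O(\ell/\log\ell)$ in fixed-parameter time (Theorem 9). Hence $o(k\log k)$ knapsacks leave the ratio at $(1+o(1))k$. To our knowledge, the best published ratio in this running time is linear in $\ell$, even for a linear objective without a matchoid [10].
* Under Gap-ETH, every fixed-parameter algorithm has ratio $\Omega(\ell/\log\ell)$ (Theorem 10(i)). The published bound is $\Omega(\sqrt\ell)$ [10]. Together with the $\Omega(k)$ hardness of [15], this shows that the optimal ratio is $\Theta(k+\ell/\log\ell)$.
* If the time must also be polynomial in $k$ and $\ell$, the lower bound rises to $\Omega(\ell/\log(\ell/k))$, once $\ell/k$ is at least an iterated logarithm of $k$ (Theorem 10(ii)). The algorithm of [3] is of this kind, so its range $\ell\le k$ is optimal up to an iterated logarithm.

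Our algorithm needs a linear representation of the matroids, whereas [3] needs only membership oracles. All constraints in the experiments of [3] have such a representation. Our function $g$ is very large, and the algorithm is not meant for practical use.

**Paper Structure.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the algorithms, and Section 5 proves the lower bounds.

## 2 Related Work

For a $k$-system with $\ell$ knapsacks, Badanidiyuru and Vondrák [4] obtained the ratio $k+2\ell+1+\epsilon$. Li et al. [16] reduced the coefficient of $\ell$ to $7/4$. Contention resolution [7] gives $O(k)$ for $k$ matroids and any constant number of knapsacks, but the degree of its running time grows with $\ell$. Without knapsacks, Feldman and Ward [12] obtained $0.819k+O(\sqrt k)$. We do not try to optimize the coefficient of $k$.

For knapsacks alone, Azar and Gamzu [2] gave an $O(\ell^{1/W})$-approximation when all costs are at most $1/W$. With unrestricted costs, the problem contains independent set on $\ell$ vertices [6]. The closest work to ours is by Doron-Arad, Kulik and Manurangsi [10]. For linear objectives and integer budgets at most $U$, they obtain the ratio $O(\sqrt\ell)$ in time $(\ell\log U)^{O(\ell^2)}+|I|^{O(1)}$. This is not fixed-parameter time, since $\log U$ can be polynomial in $|I|$.

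We borrow several tools.

* Section 4.1 combines the exponential weights of [2] with the density threshold of [4].
* The extremal choice in Lemma 4 is modeled on the passage to a spread family in sunflower proofs [1].
* Lemma 8 is the representative-set method of Lovász [17] and Marx [19]. Encoding a comparison by a common binary prefix is folklore.
* Section 5 uses random sets of variables in the spirit of [5], nearly full knapsacks as in [6], pairs of knapsacks that test equality as in [10], and the affine-plane gadget of Lee, Svensson and Thiery [15].

The main new ingredients are the two-level decomposition in Lemmas 4–7 and the multi-level composition in Section 5.

## 3 Preliminaries and Notation

Let $n=|\mathcal N|\ge2$ and $\ell\ge2$. Logarithms are binary, and $\log^{(s)}$ is the logarithm iterated $s$ times. We write $f(A\mid S)=f(A\cup S)-f(S)$. The function $f$ is given by a value oracle. Costs are rationals written in binary.

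A **$k$-matchoid** consists of matroids on subsets of $\mathcal N$, with each element in at most $k$ of them. A set is independent if its restriction to each matroid is independent. The matchoid is **linear** if the matroids are given by matrices over one field, either $\mathbb Q$ or a fixed finite field. Uniform, partition and graphic matroids are linear over $\mathbb Q$. Taking the direct sum of the matrices gives each element a list of at most $k$ vectors. A set is independent exactly when the vectors of its elements are linearly independent.

We may assume that $f(\varnothing)=0$, that every singleton is feasible, and that $M=\max_e f(\{e\})>0$. Let
$$B(e)=\{i:c_i(e)>1/2\}.$$
Call $e$ **small** if $B(e)=\varnothing$, and **big** otherwise. Fix an optimal solution $O$, with small part $O_s$ and big part $O_b$. The sets $B(o)$ for $o\in O$ are pairwise disjoint.

We use the following result [13]: on a $k$-matchoid, repeatedly adding a feasible element of largest marginal gain until the set is maximal gives a $(k+1)$-approximation.

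## 4 The Potential Functions and Our Algorithms

We give one algorithm that competes with $O_s$ and another that competes with $O_b$. Almost all the work is in the second.

### 4.1 The Price-Greedy Algorithm

Define a barrier and the associated prices by
$$\phi(S)=\frac1\ell\sum_i(2\ell)^{c_i(S)},\qquad \operatorname{pr}_S(e)=\frac1\ell\sum_i(2\ell)^{c_i(S)}c_i(e).$$
Then $\phi(\varnothing)=1$, and any set with $\phi(S)\le2$ satisfies all knapsacks.

> **Algorithm 1: Price-Greedy**
>
> For each $\theta\in\{M,2M,4M,\dots\}$ with $\theta\le12\sqrt\ell\,nM$:
> 1. Set $S\leftarrow\varnothing$. Call a small element $e\notin S$ *eligible* if $S+e\in\mathcal I$ and $f(e\mid S)\ge\theta\operatorname{pr}_S(e)$.
> 2. While $\phi(S)\le2$ and some element is eligible, add an eligible element of largest marginal gain.
>
> Return the best among all singletons and all feasible sets encountered.

**Theorem 1.** *Price-Greedy runs in fixed-parameter time, and the value $V$ of its output satisfies $f(O_s)\le(k+2+24\sqrt\ell)V$.*

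*Proof.* Since $M\le V\le nM$, some run has $6\sqrt\ell\,V<\theta\le12\sqrt\ell\,V$. Let $S$ be its final set.

For $0\le c\le1/2$, convexity gives $(2\ell)^c-1\le2\sqrt{2\ell}\,c$. So each addition raises $\phi$ by at most $3\sqrt\ell$ times the price of the added element. If $\phi(S)>2$, then $f(S)\ge\theta/(3\sqrt\ell)>2V$. This is impossible, because both the last element of $S$ and the rest of $S$ are feasible. Hence $\phi(S)\le2$.

Let $O'$ consist of the elements $o\in O_s\setminus S$ with $f(o\mid S)<\theta\operatorname{pr}_S(o)$. Since $O'$ satisfies the knapsacks,
$$f(O')\le f(S)+\theta\phi(S)\le V+2\theta.$$
Prices only rise and marginal gains only fall. Therefore $S$ is an outcome of the ordinary greedy algorithm on the ground set $S\cup(O_s\setminus O')$, and $f(O_s\setminus O')\le(k+1)V$. Adding the two bounds proves the guarantee.

To avoid real arithmetic, round each $(2\ell)^{c_i(S)}$ in the prices down, monotonically, to within one percent. Stop when $S$ violates a knapsack or when a similar upper estimate of $\phi(S)$ exceeds $2$. The gap between $2\sqrt2$ and $3$ absorbs these errors. ∎

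### 4.2 The Split-Guess Algorithm

We want to imitate members of $O_b$ that together are big in about $\log\ell$ knapsacks. We cannot enumerate them, since each costs a factor $n$. Instead, we guess short certificates that they fit together. Throughout, let
$$L=\lceil\log\ell\rceil,\qquad \Lambda=\tfrac1{14}\log\ell,\qquad B^+(e)=\{i:c_i(e)>1/(2L)\}.$$

A set $P_0\subseteq O_b$ is **$D$-regular** if $|B(x)|=D$ for all its members, their sets $B^+(x)$ are pairwise disjoint, and
$$L\,c_i(x)\le1-c_i(y)\qquad\text{for all distinct }x,y\in P_0\text{ and all }i\in B(y).\tag{2}$$
The following definitions refer to such a set.

**Keys.** For each knapsack $i$, sort the $n$ *demands* $Lc_i(e)$ together with the $n$ *slacks* $1-c_i(e)$, placing demands first in ties. Write the ranks as binary strings $\operatorname{dem}_i(e)$ and $\operatorname{sl}_i(e)$ of length $\lceil\log2n\rceil$. A demand is at most a slack exactly when, after their longest common prefix, the demand has a $0$ and the slack has a $1$.

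For distinct $x,y\in P_0$ and $i\in B(y)$, let $p_i(x)$ be the length of the longest common prefix of $\operatorname{dem}_i(x)$ and $\operatorname{sl}_i(y)$. The pair $(i,p_i(x))$ is a **key**, and this prefix is its *true value*. There are at most $\ell^2$ keys. Put
$$K(x,y)=\{(i,p_i(x)):i\in B(y)\},\qquad A_x=\{\text{keys }(i,p): i\notin B(x),\ p\le p_i(x)\}.$$

The **candidates** for $x$ are the elements $e$ with $B(e)=B(x)$ and $B^+(e)=B^+(x)$. Different members have disjoint sets of candidates. For each key $(i,p)\in A_x$, a candidate $e$ *proposes* the first $p$ bits of $\operatorname{dem}_i(e)$. All proposals of $x$ itself are true.

The **profile** of $P_0$ records the sets $B(x)$, $B^+(x)$ and the numbers $p_i(x)$, with the members replaced by anonymous labels. It determines the keys, the candidates and their proposals. There are at most $g_1(\ell)\lceil\log2n\rceil^{\ell^2}\le g_2(\ell)\,n$ profiles, for suitable functions $g_1,g_2$.

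**Guessing programs.** A **program** starts with values assigned to a set $G$ of keys and executes a sequence of instructions $(x,Y,Z)$. Here $Y\subseteq A_x$ is already assigned, and $Z\subseteq A_x$ is nonempty and unassigned. The instruction draws a uniformly random candidate for $x$ whose proposals agree with the current values on $Y$, and assigns its proposals to $Z$. The run is discarded if there is no such candidate. For each profile, the number of programs is bounded by a function of $\ell$.

Define
$$u_x(Y)=\Lambda\log_n\#\{\text{candidates for }x\text{ whose proposals on }Y\cap A_x\text{ are true}\}\in[0,\Lambda].$$
The *cost* of a program is the sum of $u_x(Y)-u_x(Y\cup Z)$ over its instructions. If the initial values are true, a program of cost $h$ assigns only true values with probability $n^{-h/\Lambda}$.

Let $h(Z\mid G)$ be the least cost of a program that starts from $G$ and ends with all of $Z$ assigned. Write $h(Z)=h(Z\mid\varnothing)$. We can afford to guess any set with $h(Z)=O(\Lambda)$.

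A program can also be started from a superset of $G$, by skipping the keys that are already assigned. This does not raise its cost. Concatenating programs therefore shows that $h(\cdot\mid G)$ is monotone and subadditive, and that
$$h(G\cup Z)\le h(G)+h(Z\mid G).\tag{3}$$
A single instruction gives
$$h(Z\cap A_x\mid G)\le u_x(G)-u_x(G\cup Z)\le\Lambda.\tag{4}$$

**Splits.** Our bounds for guessing all keys among $t$ members at once are of order $tD\log t$, which would lose a factor $\log\log\ell$. We avoid this loss by using two levels.

A **$\tau$-split** consists of disjoint groups $T_1,\dots,T_\tau\subseteq P_0$, each of size $\tau$. An ordered pair of distinct members of these groups has *type* $a$ if both lie in $T_a$, and type $0$ otherwise. Let $K_a$ be the union of $K(x,y)$ over the pairs of type $a$.

Given values $\sigma$ on $K_a$, a candidate $e$ for $x$ **passes** $\sigma$ if both conditions below hold for every $y$ such that $(x,y)$ has type $a$:

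* for each $i\in B(y)$, the string $\operatorname{dem}_i(e)$ begins with $\sigma(i,p_i(x))$ followed by $0$;
* for each $i\in B(x)$, the string $\operatorname{sl}_i(e)$ begins with $\sigma(i,p_i(y))$ followed by $1$.

Once values on $K_0$ are fixed, the groups no longer interact through the knapsacks. The numbers of guesses for $K_1,\dots,K_\tau$ then add rather than multiply.

**Representatives.** Multiply all vectors representing the matchoid by one uniformly random $0/1$ matrix with $d=4k\ell$ rows. Let $\omega(S)$ be the exterior product of the resulting vectors of $S$, defined up to sign. If $\omega(S)\ne0$, then $S\in\mathcal I$.

For a family $\mathcal F$ of sets, compute $\operatorname{Rep}(\mathcal F)$ as follows. Scan $\mathcal F$ in non-increasing order of $f$, and keep $S$ if $\omega(S)$ lies outside the span of the products kept so far.

> **Algorithm 2: Split-Guess**
>
> For every profile, every split of its labels, and all programs $\Gamma_0,\dots,\Gamma_\tau$ that start from $\varnothing$ and assign $K_0,\dots,K_\tau$ respectively:
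> 1. Run each $\Gamma_a$ independently $\ell n^4$ times. Let $\Sigma_a$ be the list of outcomes.
> 2. For each $\sigma_0\in\Sigma_0$, start with $\mathcal S=\{\varnothing\}$. For $a=1,\dots,\tau$, replace each $S\in\mathcal S$ by the members of $\operatorname{Rep}\big(\bigcup_{\sigma\in\Sigma_a}\operatorname{Ext}(S,\sigma)\big)$.
>
> To compute $\operatorname{Ext}(S,\sigma)$, start with the family $\{S\}$. For each $x\in T_a$ in turn, replace each current set $S'$ by the members of $\operatorname{Rep}(\{S'+e: e\text{ is a candidate for }x\text{ passing }\sigma_0\text{ and }\sigma\})$.
>
> Return the best among all singletons and all feasible sets encountered.

**Theorem 2.** *For a linear $k$-matchoid, Split-Guess runs in fixed-parameter time. With probability at least $1/3$, its output has value $\Omega\big(\frac{\log\ell}{\ell}\big)f(O_b)$.*

Write $F=f(O_b)$. Since $F\le\ell M$, we may assume that $\ell$ exceeds any fixed constant. We may also assume that $M<FL/\ell$, as otherwise a singleton suffices. We first find a regular set.

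**Lemma 3.** *For some $D\ge1$, there is a $D$-regular set $P_0$ with $|P_0|\ge\sqrt\ell=2^{7\Lambda}$ such that $f(T)\ge|T|DF/(2\ell)$ for every $T\subseteq P_0$.*

*Proof.* Order $O_b$, and let $w_o$ be the marginal gain of $o$ over its predecessors. Then $w(O_b)=F$, each $w_o\le M$, and $f(T)\ge w(T)$ for $T\subseteq O_b$.

The elements with $w_o\ge|B(o)|F/(2\ell)$ have total weight at least $F/2$, because the sets $B(o)$ are disjoint. There are at least $\ell/(2L)$ such elements, and each has $|B(o)|<2L$. So some $v\ge\ell/(4L^2)$ of them share a value $D=|B(o)|$.

Join two of these $v\le\ell$ elements if their sets $B^+$ meet or if they violate (2). As $O$ is feasible, each knapsack creates at most $2L^2$ edges of the first kind and at most $L$ of the second. By Turán's theorem, there is a stable set of size at least
$$\frac{v^2}{v+6\ell L^2}\ge\frac{\ell}{112L^6}\ge\sqrt\ell.\qquad∎$$

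Fix this $P_0$, and put
$$\kappa=\Lambda/D,\qquad \tau=\lfloor\sqrt{\kappa/2}\rfloor,\qquad\text{so that }2\tau^2D\le\Lambda.$$
If $\kappa$ is below an absolute constant, one member of $P_0$ already has value $\Omega(\Lambda F/\ell)$. We therefore assume that $\kappa$ is sufficiently large.

The next lemma minimizes a potential function. At the minimum, intersecting a set of keys with a typical $A_x$ roughly halves its cost.

**Lemma 4.** *For every nonempty $Q\subseteq P_0$, there are a nonempty $P\subseteq Q$ and a set $G$ of keys with $h(G)+\log(|Q|/|P|)\le2\Lambda$ and the following properties. Let $H=h(\cdot\mid G)$, and let $\pi(Z)$ be the fraction of $x\in P$ with $Z\subseteq A_x$.*

*(a) For every $Z$ and $\lambda\ge0$, fewer than $2^{-\lambda}|P|$ members $x\in P$ have $H(Z\cap A_x)>(H(Z)+\lambda)/2$.*

*(b) Every $Z$ with $\pi(Z)>0$ satisfies $H(Z)\le\log(1/\pi(Z))$.*

*(c) For every $0<\delta\le1$,*
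$$\sum_{x\ne y\in P}\ \sum_{z\in K(x,y):\ \pi(\{z\})\le\delta}H(\{z\})\le|P|^2D\,\delta\log(e/\delta).$$

*Proof.* Choose $G$ and a nonempty $P\subseteq Q$ to minimize
$$\Phi(G,P)=h(G)-\log|P|+2\max_{x\in P}u_x(G).$$
Comparison with $(\varnothing,Q)$ gives the first inequality.

For (a), let $P'$ be the set of members in question, and suppose that $|P'|\ge2^{-\lambda}|P|$. Pass to the pair $(G\cup Z,P')$. By (3), the first term of $\Phi$ rises by at most $H(Z)$. The second rises by at most $\lambda$. By (4), the third falls by more than $H(Z)+\lambda$. This contradicts minimality.

For (b), apply (a) with $\lambda=\log(1/\pi(Z))$. Some $x$ with $Z\subseteq A_x$ is not exceptional, so $H(Z)\le(H(Z)+\lambda)/2$.

For (c), fix $y$ and $i\in B(y)$, and sort $P\setminus\{y\}$ by non-increasing $p_i(x)$. The key of the $j$-th member has $\pi\ge j/|P|$. By (b), the pair $(y,i)$ contributes at most
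$$\sum_{1\le j\le\delta|P|}\log\frac{|P|}j\le|P|\int_0^\delta\log\frac1t\,dt=|P|\,\delta\log\frac e\delta.\qquad∎$$

It follows that groups with cheap internal keys can be found in every large set.

**Lemma 5.** *Every $Q\subseteq P_0$ with $|Q|\ge2^{3\Lambda}$ contains a set $T$ of size $\tau$ with $h\big(\bigcup_{x\ne y\in T}K(x,y)\big)\le3\Lambda$.*

*Proof.* Lemma 4 gives $P$ with $|P|\ge2^\Lambda\ge\tau$. A random $\tau$-subset of $P$ contains a given pair with probability at most $(\tau/|P|)^2$. By (c) with $\delta=1$, the expected $H$-cost of its keys is at most $\tau^2D\log e\le\Lambda$. Now use (3) and $h(G)\le2\Lambda$. ∎

We turn to the keys between groups. From now on, $P,G,H,\pi$ are obtained by applying Lemma 4 to $P_0$, so $|P|\ge2^{5\Lambda}$. Set $\delta=\kappa^{-2}$, and call a key $z$ **popular** if $\pi(\{z\})>\delta$.

For a set $J$ of knapsacks, let $Y(J)$ be the set of popular keys $(i,p)$ with $i\in J$. If $A_x$ contains a key, it contains all shorter keys of the same knapsack. Hence
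$$\pi(Y(\{i\}))\ge\delta\qquad\text{and}\qquad H(Y(\{i\}))\le2\log\kappa.\tag{5}$$

Paying (5) separately for every knapsack is too expensive. The following lemma lets many members share one payment.

**Lemma 6.** *For every nonempty $Q\subseteq P$, there are $Q'\subseteq Q$ with $|Q'|\ge2^{-\Lambda}|Q|$ and a set $Z$ of keys with $H(Z)\le\tau D$, such that $H(Y(B(y))\setminus Z)\le D$ for all $y\in Q'$.*

*Proof.* Let $q=\lceil D/\kappa^4\rceil$, $r=\lfloor D/q\rfloor\le\kappa^4$ and $\pi_0=(\delta/2)^q$.

*Cutting into pieces.* We divide each $B(y)$ into pieces $J$ of size $q$ with $\pi(Y(J))\ge\pi_0$, and a remainder. If $q=1$, then by (5) we can use singletons and leave no remainder.

Otherwise $q\le2D/\kappa^4$. Let $R$ be the part of $B(y)$ not yet used, and suppose that $|R|\ge2q/\delta$. Let $\nu(x)$ count the $i\in R$ with $Y(\{i\})\subseteq A_x$. By (5), its mean over $x\in P$ is at least $\delta|R|$. For a random $q$-subset $J$ of $R$, Jensen's inequality gives
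$$\mathbb E_J\,\pi(Y(J))=\mathbb E_x\frac{\binom{\nu(x)}q}{\binom{|R|}q}\ge\mathbb E_x\left(\frac{\max\{\nu(x)-q,0\}}{|R|}\right)^q\ge\pi_0.$$
So we can cut off another piece. The final remainder has fewer than $2q/\delta\le4D/\kappa^2$ knapsacks. By (5), its popular keys have $H$-cost at most $D$.

After adding empty pieces, each $y$ has pieces $J_{y,1},\dots,J_{y,r}$.

*Covering the pieces.* Put $\lambda=\log(2/\pi_0)\le4q\log\kappa$, so that $r\lambda\le4D\log\kappa$. Start with $Q'=Q$, and treat $j=1,\dots,r$ in turn. We maintain a set $Z_j$ that contains $Y(J_{y,j})$ for all $y\in Q'$.

Say that $x\in P$ *covers* $y$ if $Y(J_{y,j})\subseteq A_x$. On average, $x$ covers at least a $\pi_0$ fraction of $Q'$. Choose an $x$ that covers this many, set $Z_j=A_x$, and discard the uncovered members of $Q'$. By (4), $H(Z_j)\le\Lambda$.

Now repeat the following step $\lceil5\log\kappa\rceil$ times. By Lemma 4(a), all but a $\pi_0/2$ fraction of the $x\in P$ satisfy
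$$H(Z_j\cap A_x)\le(H(Z_j)+\lambda)/2.$$
By averaging, one of these covers at least a $\pi_0/2=2^{-\lambda}$ fraction of the current $Q'$. Replace $Z_j$ by $Z_j\cap A_x$, and discard the uncovered members.

At the end, $H(Z_j)\le\Lambda\kappa^{-5}+\lambda$. For $Z=\bigcup_jZ_j$ and large $\kappa$, we obtain
$$H(Z)\le D+4D\log\kappa\le\tau D,\qquad \log\frac{|Q|}{|Q'|}\le7\log\kappa\cdot r\lambda\le28D\log^2\kappa\le\Lambda.$$
For $y\in Q'$, only the keys of the remainder can be missing from $Z$. ∎

**Lemma 7.** *There is a $\tau$-split with $h(K_0)\le4\Lambda$ and $h(K_a)\le3\Lambda$ for all $a\ge1$.*

*Proof.* While at least half of $P$ is unused, apply Lemma 6 to the unused members. The resulting $Q'$ has size at least $2^{4\Lambda-1}\ge2^{3\Lambda}$, so Lemma 5 gives a group $T\subseteq Q'$. Mark its members as used. Its internal keys have $h$-cost at most $3\Lambda$, and
$$H\Big(\bigcup_{y\in T}Y(B(y))\Big)\le\tau D+\tau D.$$

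This produces at least $|P|/(2\tau)\ge\tau$ disjoint groups. Choose $\tau$ of them uniformly at random. The popular keys of $K_0$ have $H$-cost at most $2\tau^2D\le\Lambda$.

Two members of different groups are both chosen with probability at most $(2\tau^2/|P|)^2\le(\kappa/|P|)^2$. By Lemma 4(c), the other keys of $K_0$ have expected $H$-cost at most
$$\kappa^2D\,\delta\log(e/\delta)=D\log(e\kappa^2)\le\Lambda.$$
Thus some choice has $H(K_0)\le2\Lambda$, and (3) completes the proof. ∎

The last lemma handles the matchoid.

**Lemma 8.** *The family $\operatorname{Rep}(\mathcal F)$ has at most $2^d$ members. If $S\in\mathcal F$ and $\omega(S)\wedge\omega(R)\ne0$, then some $S'\in\operatorname{Rep}(\mathcal F)$ has $f(S')\ge f(S)$ and $\omega(S')\wedge\omega(R)\ne0$. Moreover, $\omega(O_b)\ne0$ with probability at least $1/2$.*

*Proof.* The exterior algebra has dimension $2^d$. The product $\omega(S)$ is a linear combination of products of kept sets of value at least $f(S)$. Bilinearity of $\wedge$ gives the second claim.

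The set $O_b$ has at most $k\ell$ vectors, and they are linearly independent. A nonzero linear form is nonzero on at least half of all $0/1$ vectors. So, until the images of these vectors have full rank, each new random row raises their rank with probability at least $1/2$. The expected number of rows needed is at most $2k\ell$, and Markov's inequality applies. ∎

**Proof of Theorem 2.** There are at most $g_2(\ell)n$ profiles. The numbers of splits and programs, and the sizes of $\mathcal S$ and $\operatorname{Ext}(S,\sigma)$, are bounded by functions of $k$ and $\ell$. Only two lists are ever scanned in nested loops, namely $\Sigma_0$ and one $\Sigma_a$. This proves the time bound.

Consider the profile of $P_0$, the split of Lemma 7, and cheapest programs for it. Each $\Sigma_a$ misses the true values with probability at most $e^{-\ell}$. So with probability at least $1/3$, all lists contain the true values and $\omega(O_b)\ne0$. Assume this, and consider the true $\sigma_0$. Let $T=\bigcup_aT_a$, and note that $|T|=\tau^2\le L$.

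*Feasibility.* Every final set in $\mathcal S$ has $\omega\ne0$, so it is independent. It contains one candidate $e_x$ for each $x\in T$. For a pair $(x,y)$ of type $a$, both $e_x$ and $e_y$ pass the same values on $K_a$. Whether or not these values are true, it follows that $Lc_i(e_x)\le1-c_i(e_y)$ for all $i\in B(y)$. Since $|T|\le L$, these knapsacks are satisfied.

In any other knapsack, all chosen costs are at most $1/2$, and at most one exceeds $1/(2L)$. The load is therefore at most $1$.

*Value.* Let $R_a=T_{a+1}\cup\dots\cup T_\tau$. We find sets $\varnothing=S_0\subseteq\dots\subseteq S_\tau$, with $S_a\in\mathcal S$ after round $a$, such that
$$\omega(S_a)\wedge\omega(R_a)\ne0\qquad\text{and}\qquad f(S_a)-f(S_{a-1})\ge\tfrac12f(T_a\mid S_{a-1}).$$

Given $S_{a-1}$, consider $\operatorname{Ext}(S_{a-1},\sigma)$ for the true $\sigma$. Each $x\in T_a$ passes both tests. Apply Lemma 8 at each step, with $R$ the set of members of $T$ that come after $x$. It replaces $x$ by a candidate of at least the same marginal gain.

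We reach a set $S'$ with $\omega(S')\wedge\omega(R_a)\ne0$. By submodularity and monotonicity,
$$f(S')-f(S_{a-1})\ge\sum_{x\in T_a}f(x\mid S')\ge f(T_a\mid S_{a-1})-\big(f(S')-f(S_{a-1})\big).$$
One more application of Lemma 8 gives $S_a$.

Summing over $a$ yields $2f(S_\tau)\ge\sum_af(T_a\mid S_\tau)\ge f(T)-f(S_\tau)$. By Lemma 3,
$$f(S_\tau)\ge\frac{f(T)}3\ge\frac{\tau^2DF}{6\ell}=\Omega\Big(\frac{\log\ell}\ell\Big)F.\qquad∎$$

### 4.3 Combining the Two Algorithms

Run Price-Greedy once and Split-Guess three times, and return the best set. Since $f(O)\le f(O_s)+f(O_b)$ and $\sqrt\ell=O(\ell/\log\ell)$, Theorems 1 and 2 give our main result.

**Theorem 9.** *For linear $k$-matchoids, Problem (1) has a randomized algorithm with running time $g(k,\ell)|I|^{O(1)}$ whose output is always feasible and, with probability at least $2/3$, is a $(k+O(\ell/\log\ell))$-approximation.*

## 5 Lower Bounds

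We use Gap-ETH [9, 18] for randomized algorithms, in its standard bounded-occurrence form. It asserts that there are constants $\Delta,\epsilon_0,\delta_0>0$ with the following property. Given a 3-CNF formula on $N$ variables, each occurring in between $1$ and $\Delta$ clauses, no $O(2^{\delta_0N})$-time algorithm can distinguish two cases:

* the formula is satisfiable;
* every assignment violates more than an $\epsilon_0$ fraction of the clauses.

**Theorem 10.** *Assume Gap-ETH, and fix integers $a\ge1$ and $s\ge2$. There is $\gamma>0$ such that the following hold for randomized algorithms, even when $f(S)=|S|$.*

*(i) For each sufficiently large fixed $\ell$, no $O(|I|^a)$-time algorithm has ratio $\gamma\ell/\log\ell$ for $\ell$ knapsacks alone.*

*(ii) Let $\ell=\ell(k)$ be computable in polynomial time, with $k\log^{(s)}k\le\ell\le k^2$. Consider the intersection of $k$ partition matroids and $\ell$ knapsacks. No algorithm with running time $O(|I|^a)$, uniformly in $k$, has ratio $\gamma\ell/\log(\ell/k)$ for all large $k$.*

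We first cover the formula by small sets of variables, each made of only logarithmically many blocks. A set of variables *covers* a clause if it contains all variables of that clause.

**Lemma 11.** *For every integer $u\ge2$, there are integers $A\ge u$ and $t$ with the following property. Let $q\ge2$ and $b=A\lceil\log q\rceil\le N$. Divide the variables into $b$ blocks of size at most $2N/b$. With probability at least $1-1/u$, we can sample $q$ windows, each a union of between $1$ and $2b/u$ blocks, such that any $t$ of them cover all but an $\epsilon_0$ fraction of the clauses.*

*Proof.* Put each block in each window independently with probability $1/u$. There are at least $N/3$ clauses, so one block meets at most a $6\Delta/b$ fraction of them.

Suppose that more than an $\epsilon_0$ fraction of the clauses is still uncovered. In expectation, a fresh window newly covers at least an $\epsilon_0/u^3$ fraction. By McDiarmid's inequality, it covers less than half of this amount with probability at most $e^{-\eta b}$, where $\eta=\epsilon_0^2/(72\Delta^2u^6)$.

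Let $t=2\lceil2u^3/\epsilon_0\rceil$, and reveal $t$ given windows in order. If they leave more than an $\epsilon_0$ fraction uncovered, this unlikely event occurred at least $t/2$ times. A union bound over all choices of $t$ windows gives failure probability at most $(2qe^{-\eta b/2})^t$.

Some window has more than $2b/u$ blocks with probability at most $qe^{-b/(3u)}$. For large $A$, both probabilities are at most $1/(2u)$. Finally, add one block to each empty window. ∎

**Proof of Theorem 10.** Let $u\ge100(s+1)$ be a constant, to be fixed below, and take $A,t$ from Lemma 11. We prove (ii) first.

*Parameters.* Given a formula with $N$ large, set $k=2^{\lfloor N/(2A)\rfloor}$. Then $A\lceil\log\ell\rceil\le N$. Define
$$q_j=\lceil\log^{(s-j)}k\rceil\quad(1\le j<s),\qquad q_s=\left\lfloor\frac k{2As\lceil\log q_1\rceil\,q_1\cdots q_{s-1}}\right\rfloor\ge\sqrt k.$$
Let $R_j=q_j\cdots q_s$ and $R=R_1=\Theta(k/\log^{(s)}k)$. Finally, let
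$$\rho=\ell/R,\qquad q_0=\left\lfloor\frac\rho{2A\lceil\log\rho\rceil}\right\rfloor,\qquad m=q_0R=\Omega(\ell/\log\rho).$$
Our assumption on $\ell$ gives $\rho=O((\ell/k)^2)$, so $m=\Omega(\ell/\log(\ell/k))$.

For each level $j=0,\dots,s$, apply Lemma 11 with $q=q_j$. This gives $b_j=A\lceil\log q_j\rceil$ blocks and $q_j$ windows. Abort if some window is too large.

*Elements.* A *class* is a tuple $v=(v_0,\dots,v_s)$ consisting of one window from each level. There are $m$ classes. An element is a class together with an assignment to the variables of its windows that satisfies all clauses they cover.

The constraints will allow at most one element per class. They will also enforce the following for every level $j$:

> $(\ast_j)$ If two chosen elements have the same prefix $(v_0,\dots,v_{j-1})$, they agree on all blocks shared by their level-$j$ windows.

*Knapsacks enforce $(\ast_0)$.* Fix a class $v$ and a block of $v_0$. Number the assignments to this block $1,\dots,W$. Create a knapsack with the following costs.

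* An element of class $v$ with block value $\alpha$ costs $1-m^{-2\alpha}$.
* An element of another class whose level-0 window contains the block, with value $\alpha'$, costs $m^{-2\alpha'-1}$.
* All other elements cost $0$.

Two elements of class $v$ never fit together. One with value $\alpha$ excludes all elements of the second kind with $\alpha'<\alpha$, and it leaves room for $m$ of them with $\alpha'=\alpha$. A second knapsack with the numbering reversed excludes $\alpha'>\alpha$. In total we use at most $2b_0m\le\ell$ knapsacks.

*Matroids enforce $(\ast_j)$ for $j\ge1$.* For large $k$, a level-$j$ block has at most
$$\frac{2N}{b_j}\le\frac{4(\log k+1)}{\log q_j}\le\frac12\log k$$
variables. It therefore has at most $\sqrt k\le R_j$ assignments. Choose a prime $p_j\in[R_j,2R_j]$. Label the assignments to each block by distinct values $\alpha\in\mathbb F_{p_j}$. Label the $R_j$ classes with any given prefix $(v_0,\dots,v_{j-1})$ by distinct values $\beta\in\mathbb F_{p_j}$.

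For each level-$j$ block and each $z\in\mathbb F_{p_j}$, create a partition matroid with unit capacities. An element whose level-$j$ window contains the block goes to the part $(v_0,\dots,v_{j-1},\alpha z+\beta)$. Every other element forms its own part.

Consider two elements with the same prefix whose windows both contain the block. If their values $\alpha$ differ, they collide for some $z$. If the values are equal and the classes differ, they never collide.

For $j\ge2$ we have $\lceil\log q_j\rceil\le q_{j-1}$, and hence $R_j\lceil\log q_j\rceil\le R$. So the number of matroids is
$$\sum_{j=1}^sb_jp_j\le2A\sum_{j=1}^sR_j\lceil\log q_j\rceil\le2AsR\lceil\log q_1\rceil\le k.$$
Add redundant constraints to reach exactly $k$ matroids and $\ell$ knapsacks.

*The gap.* A satisfying assignment gives a feasible set with one element of every class. Its size is $m$.

Now suppose that every assignment violates more than an $\epsilon_0$ fraction of the clauses. Suppose also that, in a feasible set, some prefix is continued by $t$ different level-$j$ windows. Take one element for each of them. By $(\ast_j)$, their assignments on these windows extend to a common assignment. This assignment satisfies every clause covered by the $t$ windows, contradicting Lemma 11. Hence every feasible set has fewer than $t^{s+1}$ elements.

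For small enough $\gamma$, the assumed algorithm distinguishes the two cases.

*Running time.* A class involves at most $4(s+1)N/u$ variables. Moreover, $W\le2^{2N/u}$ and $k\le\ell\le2^{N/u}$. Each cost has $O(W\log m)$ bits. So the instance can be written down in time $2^{O(sN/u)}$, with an absolute constant in the exponent. The whole test takes time $2^{O(asN/u)}$, which contradicts Gap-ETH once $u$ is large.

For (i), fix a large $\ell$ and let $N\to\infty$. Use level $0$ only, with $R=1$ and $\rho=\ell$. No matroids are needed, and the gap is $m/t=\Omega(\ell/\log\ell)$. ∎

For large constant $k$, the $k$-dimensional matching problem is hard to approximate within $\Omega(k)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [15]. It is an intersection of $k$ partition matroids, so we obtain the following.

**Corollary 12.** *Assume Gap-ETH. For linear matchoids, the optimal fixed-parameter ratio for Problem (1) is $\Theta(k+\ell/\log\ell)$, where the constant in the lower bound depends on the degree of the running time. In particular, the ratio $O(k)$ is attainable if and only if $\ell=O(k\log k)$.*

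## 6 Conclusion

A linear $k$-matchoid absorbs $\Theta(k\log k)$ knapsacks when $k$ and $\ell$ may affect only the leading factor of the running time. If that factor must be polynomial, the range $\ell\le k$ of [3] is optimal up to an iterated logarithm.

Two questions remain. Our algorithm uses linearity only through Lemma 8. Representative sets of single elements exist for matchoids given by oracles [14], but we need representatives of whole groups, and we do not know whether Theorem 9 extends to that model. We also do not know whether the ratio $O(\ell/\log(\ell/k))$ is attainable in fully polynomial time for $\ell\ge2k$.
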